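# Inventory Balancing Has a Worse Competitive Ratio Than the Myopic Policy When Usage Times Are Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment optimization with reusable products, adversarial arrivals, and random usage times whose distribution depends only on the product. Gong et al. (2022) proved that the myopic policy earns at least half the revenue of a clairvoyant policy. We show that two natural strengthenings of this result fail. The first is to discount prices as inventory falls. For every continuous monotone penalty function that vanishes only at stock-out, we determine the exact competitive ratio of inventory balancing in the large-capacity limit. This ratio is always below 1/2. It is about 0.433 for the exponential penalty and about 0.412 for the linear penalty, and the worst case already occurs in vertex-weighted matching. The second strengthening is to replace the clairvoyant by its linear programming (LP) relaxation. Over arbitrary capacities, the exact ratio of the myopic policy against this LP is 0.3178…, the root of $\rho(2-\ln\rho)=1$. With unit capacities and general substitutable choice models, no online policy guarantees 0.454 of the LP. Both guarantees follow from a maximal inequality for the number of units in use, which we match with examples built on nested time scales.

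**Keywords:** assortment optimization • reusable resources • inventory balancing • competitive ratio • maximal inequality

## 1. Introduction

A platform that rents out servers, vehicles, or machines must decide what to offer each customer without knowing who will come next. Every sale takes a unit out of stock for a random time. The simplest rule is the *myopic policy*, which maximizes the expected revenue from the current customer. Gong et al. (2022) showed that it is 1/2-competitive against a clairvoyant who knows the arrival sequence but not the realized choices or usage times.

For products that are never returned, the standard improvement is *inventory balancing*. It multiplies each price by a penalty that depends on the remaining inventory, and then acts myopically. With the exponential penalty and large capacities it achieves the optimal ratio $1-1/e$ (Mehta et al. 2007, Golrezaei et al. 2014). Feng et al. (2019) extended this guarantee to deterministic usage times. For random usage times they proved $(1-1/e)^2\approx0.400$, which is weaker than the guarantee of the myopic policy. Goyal et al. (2021) attained $1-1/e$ with a different algorithm and gave examples in which balancing protects inventory needlessly. To our knowledge, it has remained open whether balancing is better or worse than the myopic policy in the worst case.

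A second question concerns the benchmark. When the arrival distribution is known, a ratio of 1/2 is attainable against the expected LP (Dickerson et al. 2018, Baek and Ma 2019, Feng et al. 2019). Gong et al. (2022) use this LP in their experiments and remark on the difficulty of analyzing a policy against it. Their theorem instead couples the policy directly with the clairvoyant. One may ask whether the factor 1/2 also holds against the LP.

We answer both questions under the two assumptions of Gong et al. (2022). Let $\phi_t(i,S)$ be the probability that customer $t$ buys product $i$ from assortment $S$.

**Assumption 1.** *If $i\in S\subseteq S'$, then $\phi_t(i,S)\ge\phi_t(i,S')$.*

**Assumption 2.** *Each usage time is drawn independently from a distribution that depends only on the product.*

### 1.1. Mathematical Formulation

Product $i$ has capacity $c_i$, price $r_i>0$, and usage time $D_i\in\{1,2,\dots,\infty\}$. Write $\bar F_i(s)=\mathbb P(D_i>s)$. A unit sold in period $s$ is in use in periods $s,\dots,s+D_i-1$.

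In each period $t=1,\dots,T$, at most one customer arrives and reveals $\phi_t$. An empty period is the same as a customer who buys nothing. The seller offers a set $S_t$ of available products from a downward-closed family $\mathcal S$, and the customer buys at most one. The arrivals are fixed by an oblivious adversary.

Let OPT denote the expected revenue of the optimal clairvoyant policy. It is at most

$$\mathrm{LP}=\max\sum_{i,t}r_ix_{it}\quad\text{s.t.}\quad x_{it}=\sum_{S\in\mathcal S}\phi_t(i,S)\,y_{S,t},\quad \sum_{S}y_{S,t}\le1,\quad y\ge0,\quad \sum_{s\le t}\bar F_i(t-s)\,x_{is}\le c_i. \tag{1}$$

The *load* $\ell_{it}$ is the fraction of the units of product $i$ that are in use when customer $t$ arrives. A *penalty function* is a continuous nonincreasing function $\psi$ on $[0,1]$ with $\psi(0)=1$, $\psi(1)=0$, and $\psi>0$ on $[0,1)$. Inventory balancing offers a feasible set of available products that maximizes the *score*

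$$\sum_{i\in S}r_i\,\psi(\ell_{it})\,\phi_t(i,S).$$

The myopic policy is the same rule with $\mathbb 1\{\ell<1\}$ in place of $\psi(\ell)$. We write IB and ALG for the expected revenues of these two policies. Ties are broken arbitrarily.

### 1.2. Our Contributions

**Inventory balancing.** For each penalty function $\psi$, we express the large-capacity competitive ratio as the value $\rho(\psi)$ of a one-dimensional variational problem (Theorems 1 and 2). The ratio is the same against OPT and against LP. We prove that $\rho(\psi)<1/2$ for every $\psi$, and that $\sup_\psi\rho(\psi)=1/2$. Thus every such penalty makes the worst case strictly worse than using no penalty. We also solve the variational problem for the two standard penalties.

| Penalty $\psi(\ell)$ | Exact large-capacity ratio against OPT |
|---|---|
| Linear, $1-\ell$ | $\approx0.412$ |
| Exponential, $(e-e^{\ell})/(e-1)$ | $\approx0.433$ |
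| None (myopic; Gong et al. 2022) | $1/2$ |

The examples are matching instances in which each customer has at most two neighbors. They use unequal prices, product-specific usage distributions, and long horizons with many empty periods.

**The LP benchmark.** The myopic policy always earns at least $\rho_0\cdot\mathrm{LP}$, where $\rho_0=0.3178\ldots$ solves $\rho(2-\ln\rho)=1$. This constant is tight with unit capacities and preference lists of length at most two (Theorem 3).

**Impossibility result.** With unit capacities, no online policy guarantees $0.454\cdot\mathrm{LP}$, even if it is randomized and knows the usage distribution (Theorem 4). The choice models in this example satisfy Assumption 1 but are not random utility models.

### 1.3. Challenges and New Techniques

The queue coupling of Gong et al. (2022) charges each blocked sale of the clairvoyant to a distinct sale of the online policy. It does not apply to an LP solution, which is fixed in advance. It also does not record the load at which a sale was made, and balancing depends on that load.

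We replace the coupling by a maximal inequality (Lemma 1). Suppose a product of capacity $c$ is sold $n$ times in total. Then any LP solution makes at most $cn/h$ sales of that product during the periods when the $n$ sales keep, on average, $h$ or more units in use. We apply this separately to the sales made above each load level. Our examples show that all the resulting inequalities can be tight together.

### 1.4. Related Work

The closest results are those of Gong et al. (2022), Feng et al. (2019), and Goyal et al. (2021), discussed above. Feng et al. (2025) prove upper bounds between 0.5 and 0.552 for variants of balancing in a different model, with adversarial replenishment. Niazadeh and Udwani (2026) observe that, without a coupling, one long usage time can block many sales of the benchmark. Lemma 1 quantifies this effect.

For matching with small capacities, Bei et al. (2026) beat 1/2 in the unweighted problem, and Cheng (2026) obtains $1-1/e$ for deterministic usage times. Those results concern other algorithms.

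Three ingredients are borrowed. The comparison of scores in (3) is standard (Golrezaei et al. 2014). Lemma 1 has the form of the weak-type inequality of Hardy and Littlewood (1930), and its proof adapts the equilibrium-measure argument of potential theory. The first phase of Theorem 4 adapts the triangular instance of Karp et al. (1990) and the staged deactivation of Kapralov et al. (2013).

### 1.5. Outline

Section 2 proves the guarantee for inventory balancing and evaluates it. Section 3 constructs the matching examples. Section 4 treats the LP benchmark, and Section 5 concludes.

## 2. Competitive Ratio of Inventory Balancing

### 2.1. Notation

Fix a penalty function $\psi$. Let $\Psi(y)=\int_0^y\psi$ and $\gamma(y)=y-\Psi(y)$. Let $\sigma$ be the probability measure on $[0,1]$ with distribution function $1-\psi$. It has no atoms, and

$$1-\psi(y)=\int\mathbb 1\{z\le y\}\,\sigma(dz),\qquad \gamma(y)=\int(y-z)^+\,\sigma(dz).$$

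A *profile* is a nonincreasing function $u:(0,1]\to[0,1]$. Its running average is $\bar u(m)=\frac1m\int_0^mu$. Define

$$a(u)=\int_0^1u,\qquad J(u)=\int_0^1\big[\psi(\bar u(m))+\gamma(u(m))\big]\,dm,\qquad \rho(\psi)=\inf_u\,\max\{a(u),J(u)\}. \tag{2}$$

Let $x$ be an optimal solution of (1), and assume $\mathrm{LP}>0$. Let $Z_{it}$ indicate that the policy sells product $i$ in period $t$. For $y,z\in[0,1]$, put

$$G(y)=\frac1{\mathrm{LP}}\sum_{i,t}r_ix_{it}\,\mathbb P(\ell_{it}\ge y),\qquad H(z)=\frac1{\mathrm{LP}}\sum_{i,t}r_i\,\mathbb P(Z_{it}=1,\ \ell_{it}\ge z).$$

Then $G(0)=1$ and $H(0)=\mathrm{IB}/\mathrm{LP}$. For a sequence $b$, write $(\bar F*b)_t=\sum_{s\le t}\bar F(t-s)\,b_s$.

**Theorem 1.** *Under Assumptions 1 and 2, if every capacity is at least $c$, then $\mathrm{IB}\ge(\rho(\psi)-3c^{-1/3})\,\mathrm{LP}$.*

**Proof.** Let $\varepsilon=3c^{-1/3}$. We construct a profile for which both $a$ and $J$ are at most $H(0)+\varepsilon$.

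Take any $S\in\mathcal S$ and delete its unavailable products. They contribute zero to the score, and by Assumption 1 their removal does not lower the other terms. Averaging over the LP solution gives

$$\sum_ir_ix_{it}\,\psi(\ell_{it})\le\sum_{i\in S_t}r_i\,\psi(\ell_{it})\,\phi_t(i,S_t). \tag{3}$$

For $m\in(0,1]$, let $Y(m)=\max\{y:G(y)\ge m\}$. If $m$ is uniform, then $Y(m)$ has tail function $G$. Summing (3) over $t$ and taking expectations therefore gives

$$\int_0^1\psi(Y(m))\,dm\le H(0)-\int H\,d\sigma. \tag{4}$$

Lemma 2 below shows that $(y-z)G(y)\le H(z)+\varepsilon$ for all $y,z\in[0,1]$. Since $G(Y(m))\ge m$, it follows that $m(Y(m)-z)\le H(z)+\varepsilon$. Hence the function

$$U(m)=\min\Big\{m,\ \inf_{z\in[0,1]}\big[H(z)+\varepsilon+mz\big]\Big\}$$

satisfies $U(m)\ge mY(m)$.

Now $U$ is an infimum of affine functions with slopes in $[0,1]$, and $U(0)=0$. Its derivative $u$ is therefore a profile, with $\bar u\ge Y$. Taking $z=0$ gives $a(u)=U(1)\le H(0)+\varepsilon$.

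For $z\in[0,1]$, let $m_z$ be the length of the initial interval on which $u>z$. Then

$$\int_0^1(u-z)^+=U(m_z)-m_zz\le H(z)+\varepsilon.$$

Integrating against $\sigma$ gives $\int_0^1\gamma(u)\le\int H\,d\sigma+\varepsilon$. Add this to (4) and use $\psi(\bar u)\le\psi(Y)$. The result is $J(u)\le H(0)+\varepsilon$. □

### 2.2. A Maximal Inequality

**Lemma 1.** *Let $\bar F\ge0$ be nonincreasing with $\bar F(0)=1$. Let $b$ and $x$ be nonnegative sequences on $\{1,\dots,T\}$ with $(\bar F*x)_t\le c$ for all $t$. For $h>0$, let $E=\{t:(\bar F*b)_t\ge h\}$. Then*

$$\sum_{t\in E}x_t\le\frac ch\sum_sb_s.$$

**Proof.** Define weights backward in time. Set $\pi_s=0$ for $s\notin E$, and $\pi_s=1-\sum_{t>s}\bar F(t-s)\pi_t$ for $s\in E$. Let $V_s=\sum_{t\ge s}\bar F(t-s)\pi_t$, so that $V_s=1$ on $E$.

We show by backward induction that $\pi_s\ge0$ and $V_s\le1$. If this holds for all later periods, then the monotonicity of $\bar F$ gives $\sum_{t>s}\bar F(t-s)\pi_t\le V_{s+1}\le1$. Both claims for $s$ follow.

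Exchanging the order of summation now gives

$$\sum_{s\in E}x_s\le\sum_sx_sV_s=\sum_t\pi_t(\bar F*x)_t\le c\sum_t\pi_t,$$

$$h\sum_t\pi_t\le\sum_t\pi_t(\bar F*b)_t=\sum_sb_sV_s\le\sum_sb_s.$$

Combining the two lines proves the lemma. □

**Lemma 2.** *If every capacity is at least $c$, then $(y-z)G(y)\le H(z)+3c^{-1/3}$ for all $y,z\in[0,1]$.*

**Proof.** Let $\delta=c^{-1/3}$. We may assume $y-z>2\delta$, since the claim is otherwise trivial. Fix a product $i$. Call a sale *high* if it is made at load at least $z$, and let $b_s=Z_{is}\mathbb 1\{\ell_{is}\ge z\}$. Let $N_t$ count the high sales still in use when customer $t$ arrives.

List the $c_i\ell_{it}$ units in use at that moment in order of sale. When the $k$th was sold, the first $k-1$ were in use. So the $k$th sale is high whenever $k-1\ge c_iz$, and therefore

$$N_t\ge c_i(\ell_{it}-z)-1.$$

Let $W_t=\sum_{s<t}\bar F_i(t-s)b_s$. The usage time drawn in period $s$ is independent of $b_s$ and of all earlier draws. Hence $N_t-W_t$ is a sum of martingale differences, and

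$$\mathbb E(N_t-W_t)^2\le\mathbb EW_t=\mathbb EN_t\le c_i.$$

By Chebyshev's inequality, $\mathbb P(N_t-W_t>\delta c_i)\le1/(\delta^2c_i)\le\delta$. Outside this event, $\ell_{it}\ge y$ implies

$$(\bar F_i*b)_t\ge W_t\ge c_i(y-z-2\delta),$$

where we used $1\le\delta c_i$. Apply Lemma 1 on each sample path and take expectations. Since $x$ is deterministic,

$$\sum_tx_{it}\,\mathbb P(\ell_{it}\ge y)\le\frac{\mathbb E\sum_sb_s}{y-z-2\delta}+\delta\sum_tx_{it}.$$

Multiplying by $r_i/\mathrm{LP}$ and summing over $i$ gives $(y-z-2\delta)G(y)\le H(z)+\delta$. The lemma follows because $G\le1$. □

### 2.3. Evaluating the Ratio

**Proposition 1.**

*(a) Every penalty function satisfies $\rho(\psi)<1/2$, and $\sup_\psi\rho(\psi)=1/2$.*

*(b) For $\psi(\ell)=1-\ell$, we have $\rho(\psi)=1/(1+\lambda)\approx0.412$, where $\lambda>1$ solves $e^\lambda=(e-1)(1+\lambda)$.*

*(c) Let $w_*\approx0.755$ solve $\int_0^{w_*}\frac{e^s}{e^s-s}\,ds=1$. For $\psi(\ell)=(e-e^\ell)/(e-1)$, the value $\rho(\psi)\approx0.433$ is the root in $(0,w_*)$ of*

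$$(e-1)\,\frac{1-\rho}{\rho}=\frac{e^{w_*}-1}{w_*}+\int_\rho^{w_*}\frac{e^s-1}{s^2}\,ds.$$

**Proof.** (a) The profile $u=\mathbb 1_{(0,\mu]}$ has $a(u)=\mu$ and

$$J(u)=\mu\Big[1-\int_0^1\psi(y)\,dy+\int_\mu^1\frac{\psi(y)}{y^2}\,dy\Big].$$

At $\mu=1/2$, both integrals are expectations of $\psi$ under probability densities. The tail functions of these densities are $1-z$ and $\min\{1,(1-z)/z\}$. The second tail is strictly larger on $(0,1)$. Integrating the tails against $\sigma$ shows that the second integral is strictly smaller than the first. Thus $J(u)<1/2$ at $\mu=1/2$, and by continuity also for some $\mu<1/2$.

For the supremum, choose $\psi$ with $\psi(1-\varepsilon)\ge1-\varepsilon$. Every profile has $\bar u(m)\le a(u)/m$, so $\psi(\bar u(m))\ge1-\varepsilon$ for $m\ge a(u)/(1-\varepsilon)$. Hence $J(u)\ge1-\varepsilon-a(u)$, and $\rho(\psi)\ge(1-\varepsilon)/2$.

(b) Here $J(u)=1+\int_0^1[u^2/2-u\ln(1/m)]\,dm$. For every profile,

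$$\max\{a,J\}\ge\frac{(\lambda-1)a+J}{\lambda}.$$

Pointwise minimization shows that the right side is smallest at the profile $u(m)=\min\{1,(1-\lambda+\ln(1/m))^+\}$. For this profile, integration gives $a=(e-1)e^{-\lambda}$ and $J=1-\lambda(e-1)e^{-\lambda}$. Both equal $1/(1+\lambda)$.

(c) Here $J(u)=1+(\Phi(u)-a(u))/(e-1)$, where $\Phi(u)=\int_0^1(e^u-e^{\bar u})$. We minimize $\Phi$ for a given value of $a$. For $w\in[0,w_*]$, put

$$y(w)=1-\int_0^w\frac{s}{e^s-s}\,ds,\qquad v(w)=y(w)-w.$$

Then $y$ decreases from $1$ to $w_*$, and $v$ decreases from $1$ to $0$. Define $V$ on $(0,1]$ by

$$V(y(w))=e^{v(w)}(1+w)-e^{y(w)},$$

$$V(y)=y\Big[\frac{1+w_*-e^{w_*}}{w_*}-\int_y^{w_*}\frac{e^s-1}{s^2}\,ds\Big]\quad\text{for }y\le w_*.$$

Differentiation gives $V'(y(w))=e^{v(w)}$. On $(0,w_*]$ it gives $V-yV'=1-e^y$, $V''>0$, and $V'(w_*)=1$. So $V$ is bounded and continuously differentiable, and $V'\le1$ on $(0,w_*]$. For all $y\in(0,1]$ and $p\in[0,1]$,

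$$V(y)+V'(y)(p-y)\le e^p-e^y. \tag{5}$$

For $y=y(w)$ this reads $e^v(1+p-v)\le e^p$, with equality at $p=v(w)$. For $y\le w_*$ it reads $1+V'(y)p\le e^p$, with equality at $p=0$.

Let $u$ be a nonzero profile. At $y=\bar u(m)$ and $p=u(m)$, the left side of (5) is the derivative of $mV(\bar u(m))$ almost everywhere. Integrating gives $\Phi(u)\ge V(a(u))$.

Equality is attained for every $a\in(0,w_*]$. Set $u=1$ up to some $m_0$. Then set $u=v(w(m))$, where $mw'=e^w-w$ and $w(m_0)=0$. Set $u=0$ once $w$ reaches $w_*$, say at $m_1$. On $[m_0,m_1]$ we have $\bar u=y(w)$, so (5) is tight throughout. Also $a(u)=m_1w_*$, and scaling $m_0$ gives any $m_1\in(0,1]$.

Finally, $g(a)=1+(V(a)-a)/(e-1)$ is nonincreasing on $(0,w_*]$, with $g(0^+)=1$ and $g(w_*)<w_*$. The zero profile has $J=1$. Therefore $\rho(\psi)$ is the fixed point of $g$, which is the stated root. □

## 3. Inventory Balancing: Family of Bad Examples

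In a *matching instance*, each customer has an ordered list of neighbors and buys the first one that is offered. Inventory balancing then sells the available neighbor with the largest value of $r_i\psi(\ell_{it})$.

**Theorem 2.** *For every penalty function $\psi$, every $\varepsilon>0$, and every $c_0$, there is a matching instance with $\mathrm{IB}\le(\rho(\psi)+\varepsilon)\,\mathrm{OPT}$. In this instance every capacity is at least $c_0$, every customer has at most two neighbors, and all usage distributions have finite support.*

The idea is as follows. A product is first filled by customers whom the clairvoyant sends elsewhere. Its units then return over widely separated time scales, and a usage time outlasts the $k$th scale with probability $1/k$. On each scale the clairvoyant can sell almost the whole capacity once more. Balancing still sees a high load, so it diverts these customers to fresh products. This fills the fresh products, and the process repeats.

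We first arrange the time scales. Consider a complete $K$-ary tree with levels $0,\dots,d$. Each node has a finite set of *own customers*, divided into ordered groups $1,\dots,K+1$. The *events* of a node are its own customers and the own customers of its children. An event has *rank* $k$ if it lies in group $k$ of the node or is an own customer of its $k$th child.

**Lemma 3.** *Let $1=p_1\ge\dots\ge p_K\ge p_{K+1}=0$. One can assign distinct periods to all customers, and a finitely supported usage distribution $\bar F_v$ to each node $v$, so that the following hold for every $v$.*

*(i) Its events arrive in the order: groups $K+1,K,\dots,1$, and then children $1,\dots,K$.*

*(ii) If two of its events have ranks $j,k$ and periods $s<t$, then $\bar F_v(t-s)=p_{\max\{j,k\}}$.*

**Proof.** We work upward from the leaves. Suppose the subtree of each child of $v$ has been scheduled in $\{1,\dots,w\}$. Take $w\ge1$ to be at least the size of every group of $v$, and let $\Lambda=2w+3$.

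Place group $k$ of $v$ at points of $-\Lambda^{k-1}\cdot\{2,\dots,w+1\}$. In the subtree of child $k$, move period $s$ to $\Lambda^{k-1}(s+1)$ and multiply all usage times by $\Lambda^{k-1}$. This preserves (i) and (ii) inside the subtree, and it gives (i) for $v$.

Take two events of $v$ whose larger rank is $k$. Their distance is at most $(2w+2)\Lambda^{k-1}<\Lambda^k$. If their ranks are equal, the distance is a nonzero multiple of $\Lambda^{k-1}$. Otherwise it is at least $2\Lambda^{k-1}-(w+1)\Lambda^{k-2}\ge\Lambda^{k-1}$.

So (ii) holds if we set $\bar F_v(0)=1$, $\bar F_v=p_k$ on $[\Lambda^{k-1},\Lambda^k)$ for $k\le K$, and $\bar F_v=0$ from $\Lambda^K$ on. Finally, translate all periods to be positive. □

In both applications of the lemma, nodes have weights $\omega_v$, and the total weight of a node's children is at most its own weight. The total weight of a level is then nonincreasing in depth, so

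$$\sum_v\omega_v\le\Big(1+\frac1d\Big)\sum_{v\text{ internal}}\omega_v. \tag{6}$$

**Proof of Theorem 2.** *Discretization.* Start from a nearly optimal profile in (2). Replace it on each interval $((k-1)/K,k/K]$ by $u_k$, defined as $1-1/K$ times its average there. Call the new profile $u$. Then $1>u_1\ge\dots\ge u_K\ge0$. Put $u_{K+1}=0$ and

$$\bar u_k=\frac1k\sum_{j\le k}u_j,\qquad Q=\frac1K\sum_{k=1}^K\psi(\bar u_k),\qquad \kappa=\Big(Q-\int_0^1\Psi(u)\Big)^+,$$

$$P=\kappa+\int_0^1\Psi(u),\qquad A=\kappa+a(u).$$

We have $P\ge Q>0$ and $A=\max\{a(u),\,Q+\int_0^1\gamma(u)\}$. As $K\to\infty$, the two terms in this maximum converge to $a$ and $J$ of the original profile. We may therefore assume $A\le\rho(\psi)+\varepsilon/2$.

*Products.* Fix $\beta>1$ and integers $L$ and $d$. All asymptotic notation below refers to $c\to\infty$ with the other parameters fixed.

The root has weight $1$, and the $k$th child of $v$ has weight $\omega_v\psi(\bar u_k)/(KP)$. Since $Q\le P$, inequality (6) holds. Node $v$ contains products $(v,h)$ for $h=1,\dots,L$. Product $(v,h)$ has price $\beta^h$ and capacity $C=\lceil c\,\omega_v\beta^{-h}\rceil$.

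*Customers.* A product of capacity $C$ has $\lfloor k(u_k-u_{k+1})C\rfloor$ own customers in group $k\le K$ of its node. The $(j+1)$st of them has *nominal load* $u_{k+1}+j/(kC)$. The product also has $\lfloor K\kappa C\rfloor$ own customers in group $K+1$, each with nominal load $0$. Periods and usage distributions come from Lemma 3 with $p_k=1/k$ for $k\le K$.

Let $\nu$ be the measure with an atom of mass $K\kappa$ at $0$ and density $k$ on $[u_{k+1},u_k]$. For any interval $I$, the product has $C\nu(I)+O(1)$ own customers with nominal load in $I$. Summation by parts gives

$$\nu([0,1])=KA,\qquad\int\psi\,d\nu=KP. \tag{7}$$

For $\ell\in[0,u_1]$, let $n_k(\ell)$ be the integer $n$ for which

$$\beta^{-2}\psi(\ell)<\beta^{n}\psi(\bar u_k)\le\beta^{-1}\psi(\ell). \tag{8}$$

The function $n_k$ is monotone, and $|n_k|\le n_*$ for a constant $n_*$ that does not depend on $L$, $d$, or $c$.

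Every customer lists her own product first. Suppose that product is $(v',h')$, where $v'$ is the $k$th child of $v$, and that her nominal load is $\ell$. Then her second neighbor is $(v,h'+n_k(\ell))$, provided this product exists.

*Revenue of balancing.* Consider the *scripted run*, in which every customer takes her own product regardless of capacity. We compute its expected loads from Lemma 3, up to errors of $O(1/c)$.

- At an own customer in group $K+1$, the load is zero.
- At the $(j+1)$st own customer in group $k\le K$, each earlier group $k'\le K$ contributes $u_{k'}-u_{k'+1}$, and the current group contributes $j/(kC)$. The total is her nominal load.
- At an own customer of the $k$th child, the load is
$$\sum_{j=1}^K\frac{j(u_j-u_{j+1})}{\max\{j,k\}}=\bar u_k.$$

All these values lie in $[0,u_1]$. Choose $\delta<1-u_1$ so small that moving any point of $[0,u_1]$ by at most $\delta$ changes $\psi$ by a factor strictly between $\beta^{-1/2}$ and $\beta^{1/2}$.

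In the scripted run, each count of units in use is a sum of $O(c)$ independent indicators, and there are $O(c)$ customers. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all the loads above are within $\delta$ of the stated values.

On this event each customer's own product is available. By the right-hand inequality in (8), it has a strictly larger score than her other neighbor. By induction over periods, balancing follows the script. Revenue is $O(c)$ on every sample path, so (7) gives

$$\mathrm{IB}\le KAL\,c\sum_v\omega_v+o(c).$$

*Revenue of the clairvoyant.* Offer each customer only her second neighbor, when she has one and it is available. Fix a product $(v,h)$ of an internal node, and let $v'$ be the $k$th child of $v$. The number of own customers of $v'$ adjacent to $(v,h)$ is

$$\sum_{n:\,1\le h-n\le L}c\,\omega_{v'}\,\beta^{-(h-n)}\,\nu\{n_k=n\}+O(1).$$

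Without the restriction on $n$, the sum equals $c\,\omega_{v'}\beta^{-h}\int\beta^{n_k}d\nu$. By (7) and (8), this lies between $\beta^{-2}c\,\omega_v\beta^{-h}$ and $\beta^{-1}c\,\omega_v\beta^{-h}$. The restriction removes no terms when $n_*<h\le L-n_*$.

Suppose all these customers were served, and let $C$ be the capacity of $(v,h)$. When one of them arrives from child $k$, there have been at most $k(C/\beta+O(1))$ sales of $(v,h)$. By Lemma 3, each is still in use with probability $1/k$, independently. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the capacity is never reached. Hence

$$\mathrm{OPT}\ge K\beta^{-2}(L-2n_*)\,c\sum_{v\text{ internal}}\omega_v-o(c).$$

Together with (6), this gives

$$\limsup_{c\to\infty}\frac{\mathrm{IB}}{\mathrm{OPT}}\le A\,\beta^2\Big(1+\frac1d\Big)\frac{L}{L-2n_*}.$$

Choose $\beta$ close to $1$, then $L$ and $d$ large, and then $c$ large. □

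Since $\mathrm{OPT}\le\mathrm{LP}$, Theorems 1 and 2 have the following consequence.

**Corollary 1.** *As the smallest capacity tends to infinity, the competitive ratio of inventory balancing with penalty function $\psi$ converges to $\rho(\psi)<1/2$. This holds against both OPT and LP, for assortments as well as for vertex-weighted matching.*

## 4. The LP Benchmark

### 4.1. Myopic Policy

Let $\rho_0=0.3178\ldots$ be the root in $(0,1)$ of $\rho(2-\ln\rho)=1$. It is unique because the left side is increasing.

**Theorem 3.** *Under Assumptions 1 and 2, $\mathrm{ALG}\ge\rho_0\,\mathrm{LP}$ on every instance. For every $\varepsilon>0$, there is an instance with $\mathrm{ALG}\le(\rho_0+\varepsilon)\,\mathrm{LP}$. This instance has unit capacities, unconstrained assortments, and random preference lists of length at most two.*

**Proof.** *Guarantee.* Let $\theta_{it}$ be the probability that product $i$ is unavailable to customer $t$, and let $b_{it}=\mathbb EZ_{it}$. Inequality (3), with $\mathbb 1\{\ell<1\}$ in place of $\psi$, gives

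$$\mathrm{ALG}\ge\mathrm{LP}-\sum_{i,t}r_ix_{it}\theta_{it}.$$

The expected number of units in use when customer $t$ arrives is at least $c_i\theta_{it}$ and at most $(\bar F_i*b_i)_t$. Lemma 1 with $h=c_iy$ therefore gives

$$\sum_tx_{it}\theta_{it}=\int_0^1\sum_{t:\,\theta_{it}\ge y}x_{it}\,dy\le\rho_0\sum_tx_{it}+\Big(\int_{\rho_0}^1\frac{dy}y\Big)\sum_tb_{it}.$$

Hence $(1-\ln\rho_0)\,\mathrm{ALG}\ge(1-\rho_0)\,\mathrm{LP}$. The claim follows because $1-\ln\rho_0=(1-\rho_0)/\rho_0$.

*Example.* Fix a rational $\mu\in(\rho_0,1)$, so that $1/\mu-1+\ln\mu<1$. Choose integers with $k_0/K=\mu$, and let $p_k=\min\{1,k_0/k\}$ for $k\le K$. As $K\to\infty$ and $\eta\to0$,

$$\frac1{k_0}\sum_{k=1}^K(1-p_k+\eta)\ \longrightarrow\ \frac1\mu-1+\ln\mu.$$

Fix $K$ and $\eta>0$ for which the left side is at most $1$. Give the root weight $1$, and give the $k$th child of $v$ weight $\omega_v(1-p_k+\eta)/k_0$. Then (6) holds.

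Node $v$ contains $N$ products, each with capacity one and price $\omega_v$. Each product has one own customer, in group 1, who ranks that product first. If her node has a parent, then with probability $1/k_0$ she also has a second choice, drawn uniformly from the parent's products. The seller knows only this distribution. Use Lemma 3 for the periods and usage distributions.

Consider an own customer of the $k$th child $v'$ of $v$. An assortment that contains her own product earns $\omega_{v'}$. Any other assortment earns at most $\omega_vf/k_0$, where $f$ is the fraction of the products of $v$ that are available.

In the scripted run, where everyone buys her own product, each product of $v$ is in use at her arrival with probability $p_k$, independently. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ as $N\to\infty$ we have $f<1-p_k+\eta$ for all such customers. On this event the myopic policy follows the script. Thus

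$$\mathrm{ALG}\le N\sum_v\omega_v+o(N).$$

In the LP, offer every customer outside the root all the products of her parent node. A product of an internal node then has $x_{it}=1/(k_0N)$ at each of the $N$ customers of each child.

At a customer of child $k$, the left side of its capacity constraint is at most $p_kk/k_0+1/N\le1+1/N$. This quantity does not increase in other periods. Scaling by $N/(N+1)$ makes the solution feasible, so

$$\mathrm{LP}\ge\frac{N}{N+1}\cdot\frac N\mu\sum_{v\text{ internal}}\omega_v.$$

By (6), $\limsup_{N\to\infty}\mathrm{ALG}/\mathrm{LP}\le\mu(1+1/d)$. Choose $\mu$ close to $\rho_0$ and $d$ large. □

### 4.2. Impossibility Result for All Online Policies

**Theorem 4.** *For every randomized online policy, there is an instance satisfying Assumptions 1 and 2 on which it earns less than $0.454\cdot\mathrm{LP}$. The instance has unit capacities, unit prices, and a single usage distribution that is known to the policy.*

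**Proof.** We define a random instance with $N=Rk$ products. Fix $\eta>0$ and $\delta=0.046$, and put

$$m_n=1+n\eta,\qquad M(s)=\max\Big\{1,\sqrt{(s-1/2)^+/\delta}\Big\}.$$

For $j=1,\dots,R$, let $n_j\ge0$ be the least integer with $m_{n_j}\ge M(j/R)$, and write $M_j=m_{n_j}$.

*Phase 1* occupies periods $1,\dots,N$ and has $R$ rounds. Initially all products are live. In round $j$, the live products are partitioned uniformly at random into $R-j+1$ slices of size $k$. Then $k$ customers arrive. If the live products in the offered set all lie in one slice, the customer buys each of them with probability $1/k$. Otherwise she buys nothing. She never buys a product that is not live. This choice model satisfies Assumption 1. After the round, a uniformly random slice *retires* and is no longer live.

*Phase 2* has steps $n=1,\dots,n_R$. Step $n$ occupies periods $4^nN+1,\dots,(4^n+1)N$. A product that retired in round $j$ receives one customer in each step $n\le n_j$. She buys it with probability $\eta$ if it is offered, and buys nothing else.

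Set $\bar F=1$ on $[0,2N)$, $\bar F=1/m_n$ on $[4^nN/2,\ 2\cdot4^nN)$ for $1\le n\le n_R$, and $\bar F=0$ afterward. No unit returns during Phase 1. A sale made before step $n$ is still in use at any given period of step $n$ with probability exactly $1/m_n$.

*The LP.* In each round, offer the slice that will retire. In Phase 2, offer each customer her product. Every product then has total LP sales $1$ in Phase 1 and $\eta$ in each of its steps. At its customer in step $n$, the left side of the capacity constraint is $m_{n-1}/m_n+\eta\le1+\eta$. So, for every realization of the instance,

$$\mathrm{LP}\ge\frac{k}{1+\eta}\sum_jM_j. \tag{9}$$

*The policy in Phase 1.* Let $q_j$ be the expected unsold fraction of the live products at the start of round $j$. Given the past, the unsold fraction of each new slice has variance at most $1/(4k)$. There are at most $R$ slices, so the largest of these fractions has expectation at most $q_j+\zeta$, where $\zeta=\sqrt{R/k}$.

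That largest fraction bounds the purchase probability of every customer in the round. Expected sales in the round are thus at most $k(q_j+\zeta)$.

The retiring slice is chosen uniformly after these sales. Its expected unsold fraction equals that of the survivors, and we denote it by $q_{j+1}$ (also when $j=R$). Then

$$q_{j+1}\ge q_j-\frac{q_j+\zeta}{R-j+1}.$$

By induction from $q_1=1$, we get $q_{j+1}\ge1-j/R-j\zeta$.

*The policy in Phase 2.* Take a uniformly random product from the slice that retired in round $j$. Let $B_n$ be its expected total sales through step $n$. We have just shown that $B_0\le j/R+R\zeta$.

At its customer in step $n$, the product is in use with probability $B_{n-1}/m_n$. Hence $B_n\le B_{n-1}+\eta(1-B_{n-1}/m_n)$, or equivalently

$$m_nB_n\le m_{n-1}B_{n-1}+\eta m_n.$$

Sum this over $n\le n_j$, using $\sum_{n\le n_j}\eta m_n=(M_j^2-1)/2+\eta(M_j-1)/2$. We obtain

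$$B_{n_j}\le\frac{M_j}2+\frac{j/R-1/2}{M_j}+R\zeta+\frac\eta2. \tag{10}$$

*Comparison.* The expected revenue of the policy is $k$ times the sum over $j$ of the left side of (10). Subtract $(1/2-\delta)\,\mathbb E[\mathrm{LP}]$, use (9), and divide by $N$. Let $k\to\infty$, and then let $R\to\infty$ and $\eta\to0$. The resulting upper bound does not depend on the policy, and it converges to

$$\int_0^1\Big[\delta M(s)+\frac{s-1/2}{M(s)}\Big]ds=\frac{\sqrt{2\delta}}3+\frac{2\delta^2}3-\frac{(1/2-\delta)^2}2.$$

At $\delta=0.046$ this is less than $0.10111+0.00142-0.10305<0$. So, for suitable parameters, every policy earns less than $0.454\cdot\mathrm{LP}$ on some realization of the instance. □

## 5. Conclusions

We have determined the exact large-capacity competitive ratio of inventory balancing with random usage times. For every penalty function it is below the 1/2 that Gong et al. (2022) proved for the myopic policy. An improvement therefore needs more than a price discount based on current inventory. The algorithm of Goyal et al. (2021), which distinguishes individual units, is one such improvement.

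We have also shown that the factor 1/2 depends on the choice of benchmark. Against the LP it becomes exactly $0.3178\ldots$ for the myopic policy, and no online policy restores it for general capacities and choice models.

Two questions remain open. The best online ratio against the LP lies between $0.3178$ and $0.454$, and we do not determine it. Our examples for balancing use many time scales and product-specific usage distributions, so it would also be useful to find its exact ratio for restricted families of distributions.
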